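\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem*{cleaning}{Cleaning Lemma}
\newtheorem*{compression}{Compression Lemma}
\newtheorem*{moving}{Moving Lemma}

\newcommand{\cost}{\mathit{cost}}
\newcommand{\leak}{\mathit{leak}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\polylog}{\mathop{\mathrm{polylog}}}
\newcommand{\ar}{\leftarrow}

\title{Reordered Cardinality Constraints Are Hard for Resolution\\
under Every Truly Subquadratic Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferraris and Lifschitz translated weight constraints into ordinary rules with
auxiliary atoms, so that answer sets can be computed by satisfiability solvers.
We study what such a translation costs the solver. Take the program saying that
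at least $n/2$ of $n$ atoms are true and that fewer than $n/2$ of them are true,
with the atoms listed in two different orders. For almost all orders, every
resolution refutation of the completion of its translation has size at least
$\exp(n/\polylog n)$. A bound $\exp(n^{\Omega(1)})$ holds for every
polynomial-size clausal encoding that is chosen independently of the order and
has $O(n^{2-\epsilon})$ atoms, whatever those atoms mean. For tree-like
resolution the restriction on the number of atoms can be dropped. The main step
is a lower bound $\exp(n/\polylog n)$ on monotone circuits for perfect matching
in bipartite graphs with $n+n$ vertices, which is optimal up to the
polylogarithmic factor.
\end{abstract}

\section{Introduction}

Cardinality and weight constraints~\cite{sim02} let a logic program count. A
satisfiability solver accepts only clauses, so these constraints have to be
eliminated before it can be used. The nonnested translation of Ferraris and
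Lifschitz~\cite{fer05} does this by introducing atoms for the partial sums of
each constraint. They proved that the translation preserves answer sets and is
small for cardinality constraints, and it became a basis of the system
{\sc cmodels}. In this paper we ask whether a program that is evidently
inconsistent remains easy to refute after a translation of this kind.

Consider, for instance, the two rules
$$
\begin{array}l
2\leq\{a,b,c,d\},\\
\{c,a,d,b\}\leq 1.
\end{array}
$$
They have no answer sets, because the same atoms are listed in both. The
translation counts the atoms of the first rule along the prefixes of $a,b,c,d$,
and those of the second along the prefixes of $c,a,d,b$. The solver has to
discover that the two totals agree. More generally, let $n=2k$, let $\pi$ be a
permutation of $\{1,\dots,n\}$, and let $\Omega_\pi$ be the program
\begin{equation}
\label{prog}
\begin{array}l
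k\leq\{p_1,\dots,p_n\},\\
\{p_{\pi^{-1}(1)},\dots,p_{\pi^{-1}(n)}\}\leq k-1.
\end{array}
\end{equation}
We show that, for almost all $\pi$, resolution needs $\exp(n/\polylog n)$ steps
to refute the completion of the translated program.

One might hope to repair this by counting in a different way, with a tree of
counters, a sorting network or binary adders. Our main theorem shows that none
of these helps. It applies to any clausal encoding of the two constraints that
is fixed before $\pi$ is known. The auxiliary atoms may have arbitrary meanings,
and the clauses may have arbitrary length. If the encoding has polynomial size
and $O(n^{2-\epsilon})$ atoms, then almost all orders require refutations of
size $\exp(n^{\Omega(1)})$. Moreover, atoms that are linearly ordered by
implication, such as the thresholds of one counter, are counted as a single
atom. This is how the theorem covers the nonnested translation, which has
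quadratically many atoms.

The result can be of interest for two reasons. First, a clause-learning solver
that introduces no atoms of its own produces resolution
refutations~\cite{bea04}. So the theorem limits all such solvers, with any
heuristics, on a program of two rules. Second, the proof settles the monotone
circuit complexity of bipartite perfect matching, up to a polylogarithmic
factor in the exponent. Razborov~\cite{raz85} proved the lower bound
$n^{\Omega(\log n)}$ for this function, and Cavalar, G\"o\"os, Riazanov,
Sofronova and Sokolov~\cite{cav25} raised it to
$\exp(n^{1/3-o(1)})$.\footnote{We recall a later announcement of the exponent
$1/2$, by A.~Rao, but we have not been able to consult it.} An exponent of at
most $1/2$ would give nothing for unrestricted resolution in our setting. We
prove the bound $\exp(n/\polylog n)$.

The closest earlier work on encodings is by Chew, de~Colnet, Slivovsky and
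Szeider~\cite{che24}. They showed that two opposite parity constraints, in
randomly related orders, are hard for resolution when both are given the
standard linear encoding. Our theorem is about cardinality constraints, and it
does not depend on how the encoding works. The pigeonhole formulas~\cite{hak85}
also show that counting is hard for resolution, but they combine a growing
number of constraints, each written without auxiliary atoms.

Section~\ref{sec:enc} reviews the nonnested translation and defines encodings.
The two theorems are stated in Section~\ref{sec:bounds} and applied to known
translations in Section~\ref{sec:app}. Section~\ref{sec:proofs} contains their
proofs, with references for the ideas borrowed from other work.

\section{Cardinality Constraints and Their Encodings}\label{sec:enc}

Throughout the paper $n=2k$ is even, $[n]$ is $\{1,\dots,n\}$, and $|x|$ is the
number of ones in a bit vector $x$.

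\subsection{The Nonnested Translation}\label{sec:nn}

The answer sets of a program like~(\ref{prog}) are the subsets of
$\{p_1,\dots,p_n\}$ that satisfy all its cardinality bounds. So $\Omega_\pi$ has
none. Its nonnested translation~\cite[Section~4.3]{fer05} can be described as
follows.

Let $S_i$ be the list of the first $i$ atoms of the first constraint. The
``weight atom'' $q_{w\leq S_i}$ says that at least $w$ of them are true. It is a
fact if $w\leq 0$, has no rules if $w>i$, and otherwise is defined by
\begin{equation}
\label{rec}
\begin{array}l
q_{w\leq S_i}\ar q_{w\leq S_{i-1}},\\
q_{w\leq S_i}\ar p_i,\ q_{w-1\leq S_{i-1}}.
\end{array}
\end{equation}
The atoms $q_{w-1<S'_i}$, for the prefixes $S'_i$ of the second list, are
defined in the same way. The translation requires $q_{k\leq S_n}$ to be true and
$q_{k-1<S'_n}$ to be false, and it includes the definitions on which these two
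atoms depend. It also has $O(n)$ rules that make each $p_i$ optional and handle
the two missing bounds.

This program is tight, so its answer sets are the models of its
completion~\cite{cla78,erd03}. We convert the completion to clauses in either of
the usual ways: directly, or with a new atom for each rule body.

\subsection{Encodings}\label{sec:def}

Let $x_1,\dots,x_n$ stand for the positions in the first list
of~(\ref{prog}), and $y_1,\dots,y_n$ for the positions in the second. Let
$$
X=\{(x,y)\in\{0,1\}^n\times\{0,1\}^n\ :\ |x|=k,\ |y|=k-1\}.
$$
An {\sl encoding} is a finite set $\Phi$ of clauses over the atoms $x_i$, $y_a$
and any auxiliary atoms, such that every $z\in X$ can be extended to an
assignment $\tau(z)$ satisfying $\Phi$. We fix one $\tau(z)$ for each $z$. Any
correct clausal translations of $k\leq\{x_1,\dots,x_n\}$ and
$\{y_1,\dots,y_n\}\leq k-1$, with disjoint auxiliary atoms, together form an
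encoding.

The {\sl size} of $\Phi$ is the number of its atoms, including all $x_i$ and
$y_a$, plus the number of occurrences of literals in it. A {\sl chain} is a set
of atoms that can be listed so that, in every $\tau(z)$, each atom implies the
next. A single atom is a chain. So the atoms can always be partitioned into at
most as many chains as there are atoms.

There are two ways to apply an encoding to an order $\pi$. By $\Phi[\pi]$ we
denote the result of replacing both $x_i$ and $y_{\pi(i)}$ with $p_i$, for every
$i$. By $\Phi\langle\pi\rangle$ we denote $\Phi$ together with the clauses
\begin{equation}
\label{link}
\neg x_i\vee y_a,\qquad x_i\vee\neg y_a
\end{equation}
for all pairs $(i,a)$ with $a=\pi(i)$. The first version corresponds
to~(\ref{prog}). The second corresponds to a program in which the constraints
have different atoms, connected by the rules $y_{\pi(i)}\ar x_i$. In that
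program, sorting the atoms of each constraint by name has no effect.

\subsection{Resolution}

A {\sl resolution refutation} of a set of clauses is a sequence of clauses that
ends with the empty clause. Each of its members belongs to the given set, or is
the resolvent $C\vee C'$ of earlier members $C\vee u$ and $C'\vee\neg u$. A
refutation is {\sl tree-like} if each member is used as a premise at most once.
Tree-like refutations correspond to backtracking search without learning.

\section{Lower Bounds}\label{sec:bounds}

\subsection{Refutations}

\begin{theorem}
\label{th1}
For every $\delta>0$ the following holds for all sufficiently large even~$n$.
Let $\Phi$ be an encoding of size $N$ whose atoms can be partitioned into $g$
chains. Then, for all but a fraction $\delta$ of the permutations $\pi$,
\begin{enumerate}
\item[(a)] every resolution refutation of $\Phi[\pi]$ or of
$\Phi\langle\pi\rangle$ has at least
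$$\frac1{5n}\exp\left(\frac{n^2}{g\,(\ln N)^2(\ln n)^{49}}\right)$$
clauses;
\item[(b)] every tree-like refutation of either set has at least
$$\frac1{5n}\exp\left(\frac{n}{(\ln N)(\ln n)^{25}}\right)$$
clauses.
\end{enumerate}
\end{theorem}

If $N$ is polynomial in $n$ and $g=O(n^{2-\epsilon})$, then~(a) gives
$\exp(n^{\epsilon-o(1)})$. Part~(b) gives $\exp(n/\polylog n)$ for every
encoding of polynomial size. We have not tried to optimize the powers of the
logarithm.

\subsection{Monotone Circuits}

A {\sl graph} is a subset of $[n]\times[n]$, viewed as a bipartite graph with
$n$ left and $n$ right vertices. We identify a permutation $\pi$ with the
perfect matching $\{(i,\pi(i)):i\in[n]\}$. A {\sl monotone circuit} is built
from constants and from inputs for the $n^2$ possible edges, using binary
conjunctions and disjunctions.

For $z=(x,y)$, let
$$G(z)=\{(i,a)\ :\ x_i=y_a\}.$$
If $z\in X$ then $G(z)$ has no perfect matching, because its $k$ left vertices
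with the bit~$1$ have only $k-1$ neighbors.

\begin{theorem}
\label{th2}
For every $\delta>0$ the following holds for all sufficiently large even~$n$. A
monotone circuit that rejects $G(z)$ for all $z\in X$, and accepts at least a
fraction $\delta$ of the perfect matchings, has at least
$$\exp\left(\frac{n}{2(\ln n)^{24}}\right)$$
gates.
\end{theorem}

In particular, this bound applies to every monotone circuit that decides whether
a graph contains a perfect matching. Dynamic programming over the subsets of the
right side gives such a circuit with $O(n2^n)$ gates.

\section{Application to Known Translations}\label{sec:app}

\begin{proposition}
For a fraction $1-o(1)$ of the permutations $\pi$, every resolution refutation
of the completion of the nonnested translation of $\Omega_\pi$ has
$\exp(\Omega(n/(\ln n)^{51}))$ clauses. For the identity permutation there is a
refutation with $O(n^2)$ clauses.
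\end{proposition}

\begin{proof}
Up to the names of the auxiliary atoms, the completion is $\Phi[\pi]$ for a set
$\Phi$ of size $O(n^2)$ that does not depend on $\pi$. To define $\tau(z)$, give
every auxiliary atom the truth value of the condition that it names. The weight
atoms for one prefix form a chain. So do the atoms for the bodies of the second
rules~(\ref{rec}) for one prefix, and likewise for the first rules, if such
atoms are present. There are $O(n)$ other atoms. Consequently $g=O(n)$, and
Theorem~\ref{th1}(a) applies.

For the identity, derive the clauses $\neg q_{w\leq S_i}\vee q_{w-1<S_i}$, or
their subclauses, by induction on $i$. Each follows from at most two such
clauses for $i-1$ and a bounded number of short clauses of the completion. The
case $i=n$, $w=k$ gives a contradiction.
\end{proof}

The lower bound is close to optimal. For any $\pi$, trying all values of
$p_1,\dots,p_n$ gives a refutation with $2^nn^{O(1)}$ clauses.

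The other standard encodings can be treated in the same way. Sequential
counters~\cite{sin05} and totalizers~\cite{bai03} consist of $O(n)$ unary
counters, each of which is a chain. Adder networks have $O(n)$ atoms, and
odd-even sorting networks and cardinality networks have $O(n\log^2n)$
atoms~\cite{een06,asi11}. In all these cases Theorem~\ref{th1}(a) gives
$\exp(n/\polylog n)$, even if the two constraints are encoded by different
methods.

\section{Proofs of Theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th1}}

In this section we derive Theorem~\ref{th1} from Theorem~\ref{th2}. We adapt the
size--width argument of Ben-Sasson and Wigderson~\cite{ben01} to chains, in the
style of the characterization of width in~\cite{ats08}. Monotone circuits were
used earlier to limit the propagation strength of encodings~\cite{bes09}.

Fix an encoding $\Phi$ of size $N$ with $g$ chains, and an integer $W\geq2$. A
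{\sl term} is a set of literals, understood as a conjunction. For a graph $G$,
let $\Phi\langle G\rangle$ be $\Phi$ together with the clauses~(\ref{link}) for
all $(i,a)\in G$. The {\sl refuted} terms, relative to $G$, form the smallest
family of terms with at most $W$ literals such that
\begin{enumerate}
\item[(R1)] a term with at most two literals is refuted if it is false in
$\tau(z)$ for all $z\in X$;
\item[(R2)] a term $\sigma$ with at most $W$ literals is refuted if there is a
clause $C$, either in $\Phi\langle G\rangle$ or of the form $u\vee\neg u$, such
that for every $l\in C$ the term $\sigma\cup\{l\}$ includes a refuted term.
\end{enumerate}

\begin{lemma}
\label{circuit}
There is a monotone circuit with $N^{O(W)}$ gates that accepts $G$ iff the empty
term is refuted relative to $G$. It rejects $G(z)$ for every $z\in X$.
\end{lemma}

\begin{proof}
There are at most $(2N+1)^W$ terms with at most $W$ literals, so the family is
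complete after that many rounds of applying~(R2). In each round, the condition
on $\sigma$ is a disjunction over the clauses $C$, of a conjunction over
$l\in C$, of a disjunction over the subsets of $\sigma\cup\{l\}$. For a
clause~(\ref{link}), the conjunction also includes the input for $(i,a)$. Since
$N\geq2n$, this gives $N^{O(W)}$ gates.

The assignment $\tau(z)$ satisfies $\Phi\langle G(z)\rangle$. By induction,
every term refuted relative to $G(z)$ is false in $\tau(z)$. So the empty term
is not refuted.
\end{proof}

\begin{lemma}
\label{width}
Assume that $\Phi\langle G\rangle$ has a resolution refutation with $M\geq3$
clauses. If $W\geq 10\sqrt{g\ln M}$, or if the refutation is tree-like and
$W\geq\log_2M$, then the empty term is refuted relative to $G$.
\end{lemma}

\begin{proof}
Call a term {\sl open} if it includes no refuted term. Say that $\sigma$
{\sl excludes} a literal $l$ if $\sigma\cup\{l\}$ is not open. Supersets of
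$\sigma$ then exclude $l$ too. By~(R2), an open term with at most $W$ literals
\begin{itemize}
\item does not exclude both a literal and its complement, and
\item does not exclude all literals of a clause from $\Phi\langle G\rangle$.
\end{itemize}
We assume that the empty term is open and derive a contradiction.

Divide the literals into $2g$ {\sl classes}: the positive literals of each chain
and the negative literals of each chain. Each class is linearly ordered by
implication. If $l$ implies $l'$ in this order, or $l=l'$, then
$\{l,\neg l'\}$ is refuted by~(R1). Let $h=\lceil\sqrt{g\ln M}\rceil$ and
$r=\lceil 2g\ln M/h\rceil+1$. In the first case of the lemma, $W\geq r+2h+1$.

We first construct an open term $\rho$ with at most $r$ literals, starting with
the empty term. A clause $C$ of the refutation is {\sl settled} if $\rho$
excludes $\neg l$ for some $l\in C$. A class is {\sl live} in $C$ if it contains
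a literal of $C$ that $\rho$ does not exclude. A clause is {\sl wide} if it is
not settled and has more than $h$ live classes.

If there are wide clauses, then some class is live in more than a fraction
$h/2g$ of them. Add to $\rho$ the strongest literal of that class that $\rho$
does not exclude. The term remains open, all these clauses become settled, and
no clause becomes wide. Since $Me^{-rh/2g}<1$, no wide clauses are left after at
most $r$ steps.

Now we walk back through the refutation. We maintain a clause $C$ and an open
term $\sigma\supseteq\rho$, with at most $r+h$ literals, that excludes all
literals of $C$. Initially $C$ is empty and $\sigma=\rho$. If $C$ was obtained
by resolving on $u$, add $u$ or $\neg u$ to $\sigma$ so that the result
$\sigma'$ is open. Then $\sigma'$ excludes all literals of one of the premises,
say $C'$. This premise is not settled, because otherwise $\sigma'$ would exclude
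a literal and its complement. So it has at most $h$ live classes.

For each of these classes, take the weakest literal $l$ of $C'$ in it. Adding
the literals $\neg l$ to $\sigma'$ one at a time keeps the term open, because
$\sigma'$ excludes each $l$ and the size stays within $r+2h+1$. Therefore $\rho$
together with these literals $\neg l$ is open. This term excludes all literals
of $C'$, and it can serve as the next $\sigma$. Eventually we reach a clause
from $\Phi\langle G\rangle$, which is a contradiction.

In the tree-like case, start the walk with the empty term. Let $C$ be the
resolvent of $C_1\vee l$ and $C_2\vee\neg l$, where the derivation of the first
premise is not larger than that of the second. If $\sigma\cup\{\neg l\}$ is
open, add $\neg l$ to $\sigma$ and go to the first premise. Otherwise $\sigma$
excludes $\neg l$, and we go to the second premise without changing $\sigma$. At
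most $\log_2M$ literals are added, and we get the same contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Rename each $p_i$ as $x_i$. Every clause of $\Phi[\pi]$ then has a tree-like
derivation from $\Phi\langle\pi\rangle$ with at most $4n+1$ clauses. So it is
sufficient to prove the bounds for $\Phi\langle\pi\rangle$ without the factor
$1/5n$. Note that every refutation of this set has at least three clauses.

Let $W=\lfloor n/((\ln N)(\ln n)^{24.25})\rfloor$. If $n$ is large and one of
the two bounds fails for $\pi$, then $W\geq2$ and $W$ satisfies the
corresponding condition of Lemma~\ref{width}. So the circuit from
Lemma~\ref{circuit} accepts $\pi$. That circuit has
$\exp(O(n/(\ln n)^{24.25}))$ gates. By Theorem~\ref{th2}, it accepts less than a
fraction $\delta$ of the permutations.
\end{proof}

\subsection{Two Lemmas on Relative Entropy}

All probability spaces are finite, and entropy $H$ is measured with natural
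logarithms. The relative entropy of $\nu$ with respect to $\mu$ is
$D(\nu\|\mu)=\sum\nu\ln(\nu/\mu)$. When $\nu$ and $\mu$ are understood, $D(Y)$
is the relative entropy of the two laws of a random variable $Y$, and
$D(Y\mid Z)=D(Y,Z)-D(Z)$.

We use the chain rule, convexity, data processing and Pinsker's inequality
$\|\nu-\mu\|_1^2\leq2D(\nu\|\mu)$. We also use the standard inequalities
\begin{align}
\Ex_\nu\,\varphi&\leq D(\nu\|\mu)+\ln\Ex_\mu\,e^{\varphi},\label{dv}\\
\nu(\mathcal E)&\leq\frac{D(\nu\|\mu)+1}{\ln(1/\mu(\mathcal E))}\label{event}
\end{align}
for functions $\varphi$ and events $\mathcal E$. Finally, if $Y$ and $Z$ are
independent under $\mu$ then
\begin{equation}
\label{tensor}
D(Y)+D(Z)\leq D(Y,Z)\leq D(Y\mid Z)+D(Z\mid Y).
\end{equation}

Three published results are needed. In the first two, $\pi$ is a uniformly
random permutation of $[r]$.

\begin{fact}[\cite{car06}]
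\label{cll}
For any nonnegative functions $f_1,\dots,f_r$ on $[r]$,
$$\Ex\prod_i f_i(\pi(i))\leq\prod_i\big(\Ex\,f_i(\pi(i))^2\big)^{1/2}.$$
\end{fact}

\begin{fact}[\cite{dia96,lee98}]
\label{lsi}
There is an absolute constant $C_0$ such that, for $r\geq2$ and every
nonnegative function $f$ with $\Ex f(\pi)=1$,
$$
\Ex\,f(\pi)\ln f(\pi)\leq\frac{C_0\ln r}{r}\sum_{u<v}
\Ex\Big(\sqrt{f(\pi)}-\sqrt{f(\pi\circ(u\ v))}\Big)^2.
$$
\end{fact}

\begin{fact}[{\cite[Theorem~9.21]{odo14}}]
\label{bonami}
If $\varphi$ is a polynomial of degree at most $2$ in independent uniform signs,
then $\|\varphi\|_p\leq(p-1)\|\varphi\|_2$ for all $p\geq2$.
\end{fact}

\begin{lemma}
\label{perm}
Let $I$ be the disjoint union of $I_0$ and $I_1$, and let $J$ be the disjoint
union of $J_0$ and $J_1$, where $|I_b|=|J_b|$. Let $\mu$ be uniform on the
bijections $\pi:I\to J$ that map each $I_b$ onto $J_b$. Let $\nu$ be any
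distribution on these bijections.
\begin{enumerate}
\item[(i)] $\sum_{i\in I}D(\pi(i))\leq2D(\nu\|\mu)$.
\item[(ii)] For distinct $u,v\in I$, let $\nu_{uv}$ be the average of $\nu$ and
its image under $\pi\mapsto\pi\circ(u\ v)$ if $u,v$ are in the same part of $I$,
and let $\nu_{uv}=\nu$ otherwise. If $|I|\leq n$ and
$|I_0|,|I_1|\geq n/3\geq2$, then, for a uniformly random pair $\{u,v\}$,
$$
\Ex\,D(\nu_{uv}\|\mu)\leq\Big(1-\frac{c_0}{n\ln n}\Big)D(\nu\|\mu),
$$
where $c_0>0$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the first inequality in~(\ref{tensor}), it is sufficient to consider one
part. Let $f_i$ be the square root of the density of the law of $\pi(i)$.
Apply~(\ref{dv}) to $\varphi=\sum_i\ln f_i(\pi(i))$. The left-hand side is
$\frac12\sum_iD(\pi(i))$, and $\Ex_\mu e^\varphi\leq1$ by Fact~\ref{cll}.

(ii) Let $f$ and $f_{uv}$ be the densities of $\nu$ and $\nu_{uv}$. For $u,v$ in
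the same part, let
$\Delta_{uv}=\Ex_\mu(\sqrt{f(\pi)}-\sqrt{f(\pi\circ(u\ v))})^2$. Apply
Fact~\ref{lsi} to each part, with the bijection on the other part fixed. By the
second inequality in~(\ref{tensor}),
$$D(\nu\|\mu)\leq O\Big(\frac{\ln n}{n}\Big)\sum\Delta_{uv}.$$
On the other hand, $f_{uv}$ is invariant under the transposition, so that
$$
D(\nu\|\mu)-D(\nu_{uv}\|\mu)=D(\nu\|\nu_{uv})
\geq\Ex_\mu\big(\sqrt f-\sqrt{f_{uv}}\big)^2\geq\Delta_{uv}/4.
$$
Here we used the comparison with Hellinger distance and then the triangle
inequality. It remains to average over the fewer than $n^2$ pairs.
\end{proof}

\begin{lemma}
\label{corr}
If $\mu$ is uniform on $\{0,1\}^n$ then, for every $\nu$,
$$
\sum_{u<v}\big(\Ex_{c\sim\nu}(-1)^{c_u+c_v}\big)^2\leq30\,(D(\nu\|\mu)+1)^2.
$$
\end{lemma}

\begin{proof}
Let $\varphi(c)=\sum_{u<v}a_{uv}(-1)^{c_u+c_v}$, where $\sum a_{uv}^2=1$. By
Fact~\ref{bonami}, $\Ex_\mu|\varphi|^p\leq p^p\leq e^pp!$ for every positive
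integer $p$. Hence $\Ex_\mu e^{\varphi/2e}\leq2$, and~(\ref{dv}) gives
$\Ex_\nu\varphi\leq2e(D(\nu\|\mu)+1)$. Maximize over the coefficients.
\end{proof}

\subsection{Proof of Theorem~\ref{th2}}

We associate a rectangle with each gate, and we discard a few rows and columns
at each gate, as in~\cite{gar20} and in the approximation method~\cite{raz85}.
We look only at pairs $z,\pi$ such that exactly one edge of $\pi$ is missing
from $G(z)$, in the spirit of~\cite{hak85,raz92}. Informally, a rectangle is
active if it contains many such pairs in which the missing edge is hard to
guess. We will show that, after the discarding, no gate is active, although the
output gate must be.

We may assume that $\delta\leq1$. Let $n$ be large, and let
$$
\lambda=\ln n,\qquad m=\lceil n/\lambda^{8}\rceil,\qquad
t=\lceil n/\lambda^{12}\rceil,\qquad d=n/\lambda^{24},\qquad K=4/\delta.
$$

A {\sl state} is a tuple $(\pi,c,j,T)$, where $\pi$ is a permutation,
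$c\in\{0,1\}^n$, $j\in[n]$, and $T=(i_1,\dots,i_t)$ is a list of distinct
elements of $[n]$. Its {\sl column} is $\pi$. Its {\sl row} is $z=(x,y)$, where
$y_{\pi(i)}=c_i$ for all $i$, and $x$ is $c$ with the bit $j$ flipped. Thus
$(j,\pi(j))$ is the only edge of $\pi$ outside $G(z)$; we call it the
{\sl bad edge}. If $z\in X$ then $|c|=k-1$ and $c_j=0$. We write
$e_s=(i_s,\pi(i_s))$ and $E=(e_1,\dots,e_t)$.

From now on $\mu$ is the uniform distribution on states. For a distribution
$\nu$ on states, define
$$
\cost(\nu)=D(\nu\|\mu),\qquad \leak(\nu)=\ln n-H_\nu(j\mid z,E).
$$
Both functions are nonnegative and convex. If $\nu'$ is a distribution such that
$\nu'\leq a\nu$, then
\begin{equation}
\label{dom}
\cost(\nu')\leq a(\cost(\nu)+1),\qquad\leak(\nu')\leq a(\leak(\nu)+1).
\end{equation}
Indeed, $\nu$ is a mixture of two distributions in which $\nu'$ has weight
$1/a$, and conditioning on the component lowers an entropy by at most $\ln2$.
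The same argument applies to marginals. In particular, the second inequality
needs only the domination of the laws of $(z,j,E)$.

We say that $\nu$ is {\sl plain} if $T$ is uniform and independent of
$(\pi,c,j)$. A {\sl rectangle} is the product of a subset of $X$ and a set of
permutations. It {\sl supports} $\nu$ if it contains the pair (row, column) of
every state that has positive probability. It is {\sl active} if it supports a
plain $\nu$ such that
\begin{equation}
\label{active}
\cost(\nu)\leq t,\qquad\leak(\nu)\leq K.
\end{equation}
A subrectangle of an inactive rectangle is inactive. A distribution is
{\sl spread} if the probability of every row, and of every column, is at most
$e^d+1$ times its probability under $\mu$.

\begin{cleaning}
Every rectangle either supports a plain spread distribution
satisfying~(\ref{active}), or can be made inactive by deleting a set of rows and
a set of columns, each of $\mu$-probability at most $e^{-d}$.
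\end{cleaning}

\begin{proof}
Let $L$ be the number of states. We choose distributions $\nu_1,\dots,\nu_L$ one
at a time. After $r<L$ steps, call a row $z$ {\sl overloaded} if
$\sum_{i\leq r}\nu_i(z)\geq Le^d\mu(z)$, and similarly for columns. The
overloaded rows have $\mu$-probability at most $e^{-d}$, and so do the
overloaded columns. If deleting them makes the rectangle inactive, we are done.
Otherwise, let $\nu_{r+1}$ witness that the remaining rectangle is active.

If all $L$ steps are completed, take the average of the $\nu_i$. It is plain,
and it satisfies~(\ref{active}) by convexity. A row receives no more mass after
it becomes overloaded. So its probability is at most
$e^d\mu(z)+1/L\leq(e^d+1)\mu(z)$. The same holds for columns.
\end{proof}

The next lemma says that a spread distribution can be replaced by a much cheaper
one. It plays the role of a removal lemma, as in~\cite{fri18}. Its proof
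minimizes relative entropy under constraints on two marginals, as
in~\cite{csi75}. It also uses the idea, from~\cite{gav08}, that the parities of
random pairs of bits reveal little information.

\begin{compression}
If a rectangle supports a plain spread $\nu$ satisfying~(\ref{active}), then it
supports a distribution $\nu^*$, not necessarily plain, such that
$$\cost(\nu^*)=O(t/\lambda^3),\qquad\leak(\nu^*)\leq2K+2.$$
\end{compression}

\begin{proof}
Let $A=(z,j,E)$ and $B=(\pi,j,T)$. Note that $A$ determines $c$ and $T$.

\medskip\noindent{\sl Step 1: the marginals of $\nu$.}
Under $\mu$, given $z$, $j$ and $e_1,\dots,e_s$, the rest of $\pi$ is uniform
among the bijections between the remaining vertices that carry $c$ to $y$. Since
$\nu$ is plain, $i_{s+1}$ is a uniformly random remaining left vertex.
Lemma~\ref{perm}(i) gives
$$
D(e_{s+1}\mid z,j,e_1,\dots,e_s)\leq\frac{2\,\cost(\nu)}{n-s}\leq\frac{4t}{n}.
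$$
Since $\nu$ is spread, $D(z)$ and $D(\pi)$ are at most $d+1$. Adding $j$ to
either variable increases the relative entropy by at most $\ln n$. As
$t^2/n=O(d)$, we conclude that $D(A)$ and $D(B)$ are $O(d)$ under $\nu$.

\medskip\noindent{\sl Step 2: the choice of $\nu^*$.}
Consider the nonnegative measures $\theta$ on states whose marginals on $A$ and
on $B$ are bounded by those of $\nu$. Choose among them one that minimizes
$$\sum\theta\ln(\theta/\mu)-(2t+2)|\theta|,$$
where $|\theta|$ is the total mass. The sum is at least
$|\theta|\ln|\theta|\geq-1$. Comparison with $\theta=\nu$ therefore shows that
$|\theta|\geq1/2$. Furthermore, $\theta\leq e^{2t+1}\mu$, because otherwise
decreasing the mass of one state would decrease the objective.

Let $\nu^*=\theta/|\theta|$. Then $\nu^*\leq e^{2t+2}\mu$, and $\nu^*$ has the
least cost among the distributions with the same marginals on $A$ and on $B$.
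These marginals are at most twice those of $\nu$. So the rectangle supports
$\nu^*$, and~(\ref{dom}) gives $\leak(\nu^*)\leq2K+2$. In the rest of the proof
$D$ refers to $\nu^*$. By~(\ref{dom}), $D(A)$ and $D(B)$ are still $O(d)$.

\medskip\noindent{\sl Step 3: resampling.}
Extend both $\nu^*$ and $\mu$ by the following experiment. Choose a list $F$ of
$m$ independent uniform pairs $\{u_r,v_r\}$ of distinct left vertices outside
$T$. Let $b_r=c_{u_r}\oplus c_{v_r}$ and $b=(b_1,\dots,b_m)$. Start with
$\pi_0=\pi$. If $b_r=0$, let $\pi_r$ be $\pi_{r-1}$ or
$\pi_{r-1}\circ(u_r\ v_r)$, with equal probabilities. If $b_r=1$, let
$\pi_r=\pi_{r-1}$. Define
$$\zeta=(j,T,F,b,\pi_m).$$

Under $\mu$, the probability of $(c,\pi,\zeta)$ is proportional to the product
of two factors. One indicates whether $c$ has the parities $b$ on $F$. The other
is the probability of passing from $\pi$ to $\pi_m$ given $F$ and $b$. So $c$
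and $\pi$ are independent given $\zeta$ under $\mu$. The transpositions preserve
$c$ and fix $T$, so that $A$ is a function of $(c,\zeta)$. Clearly $B$ is a
function of $(\pi,\zeta)$.

Now draw $\zeta$ according to $\nu^*$, and then draw $c$ and $\pi$ independently
from their conditional laws given $\zeta$. The resulting state has the same
marginals on $A$ and on $B$ as $\nu^*$. Its cost is at most
$D(\zeta)+D(c\mid\zeta)+D(\pi\mid\zeta)$. By the minimality of $\nu^*$,
\begin{equation}
\label{split}
\cost(\nu^*)\leq D(c,\zeta)+D(\pi,\zeta).
\end{equation}

\medskip\noindent{\sl Step 4: the first term.}
We have $D(c,\zeta)=D(A)+D(\pi_m\mid A,F)$. Outside $T$, each bit value occurs
in $c$ at least $n/3$ times. Apply Lemma~\ref{perm}(ii) $m$ times, each time
conditioning on $A$ and on the earlier pairs. We get
\begin{equation}
\label{first}
D(c,\zeta)\leq O(d)+\Big(1-\frac{c_0}{n\lambda}\Big)^m D(\pi\mid A)
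\leq O(d)+\big(1-\Omega(\lambda^{-9})\big)\cost(\nu^*).
\end{equation}

\medskip\noindent{\sl Step 5: the second term.}
We have $D(\pi,\zeta)=D(B)+D(b\mid B,F)$. Under $\mu$, given $B$ and $F$, the
vector $b$ is uniform on a linear subspace. So each attainable value has
probability at least $2^{-m}$, and
$$
D(b\mid B,F)\leq\sum_{r=1}^m\big(\ln2-H(b_r\mid B,F,b_1,\dots,b_{r-1})\big).
$$
The pairs after the $r$-th do not affect the $r$-th term. Condition on $B$ and
on the first $r-1$ pairs and bits. Let $Y$ be the relative entropy of the
conditional law of $c$ with respect to the uniform law. The $r$-th pair is
independent of $c$ under this conditioning. For any random bit $\beta$ we have
$\ln2-H(\beta)\leq(\Ex(-1)^\beta)^2$. So, by Lemma~\ref{corr}, the $r$-th term
is $O(\Ex(Y+1)^2/n^2)$.

Since $\nu^*\leq e^{2t+2}\mu$, we have $0\leq Y\leq2t+2+Y_1+Y_2$, where
$$
Y_1=\ln\frac{\mu(B)}{\nu^*(B)},\qquad
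Y_2=\ln\frac1{\nu^*(b_1,\dots,b_{r-1}\mid B,F)}.
$$
For $a\geq0$, each of the events $Y_1>a$ and $Y_2>m+a$ has $\nu^*$-probability
at most $e^{-a}$. Consequently $\Ex(Y+1)^2=O(m^2)$, and
\begin{equation}
\label{second}
D(\pi,\zeta)=O(d+m^3/n^2)=O(d).
\end{equation}
From~(\ref{split})--(\ref{second}),
$\cost(\nu^*)=O(\lambda^9d)=O(t/\lambda^3)$.
\end{proof}

The last lemma spends the saved cost on moving the bad edge to a random place.
This restores both the bound on the leak and plainness.

\begin{moving}
If a rectangle supports a distribution $\nu$ such that
$$\cost(\nu)\leq t/\lambda^{5/2},\qquad\leak(\nu)\leq4K+6,$$
then it is active.
\end{moving}

\begin{proof}
Let $\epsilon=\lambda^{-5/4}$. Extend $\nu$ and $\mu$ by a second list $T'$ of
$t$ distinct left vertices, uniform and independent of the state. Let $E'$ be
the list of the edges of $\pi$ at $T'$, and let $\omega=(j,E')$.

A {\sl view} consists of a list of $s$ disjoint edges and of bits at all
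vertices not covered by these edges. We call those vertices {\sl visible}. A
pair $e=(i,a)$ of a left and a right vertex is {\sl free} in a view $v$ if both
are visible and have the same bit. If both are visible, $v^e$ is $v$ with these
two bits flipped. For left vertices $i,i'$, let $v^{ii'}$ be $v$ with their bits
exchanged if both are visible, and $v$ otherwise.

\medskip\noindent{\sl Step 1: a view with a smooth law.}
For $0\leq s<t$, let
$$
\begin{array}l
\alpha_s=D(e_{s+1}\mid z,\omega,e_1,\dots,e_s),\\[2pt]
\beta_s=D\big(c_{i_{s+1}}\mid\pi,j,T,T',
(c_i)_{i\notin\{i_1,\dots,i_{s+1}\}}\big).
\end{array}
$$
By the chain rule, each of the sums $\sum\alpha_s$ and $\sum\beta_s$ is at most
$\cost(\nu)$. Fix $s$ such that $\alpha_s+\beta_s\leq2\epsilon^2$. Let $V$ be
the view formed by $e_1,\dots,e_s$ and the bits of $z$ at the other vertices.
Let $P$ be the law of $(V,\omega)$, and $Q$ the law of $(V,\omega,e_{s+1})$,
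under $\nu$.

Consider $e_{s+1}$ under $\mu$, given $z\in X$, $\omega$ and $e_1,\dots,e_s$.
Its left end is uniform among the visible left vertices. Unless that end is $j$
or is covered by $E'$, its right end is uniform among the visible right vertices
that have the same bit and are not covered by $E'$. On each side, each bit value
occurs $n/2+O(t)$ times among the visible vertices not covered by $E'$. So this
conditional law is within $O(t/n)$, in $\ell_1$ distance, of the measure that
gives $2/n^2$ to every free pair.

By Pinsker's inequality for $\alpha_s$, it follows that $Q$ is within
$O(\epsilon)$ of the measure
$$
Q_0(v,\omega,e)=
\begin{cases}
2P(v,\omega)/n^2,&\text{if $e$ is free in $v$},\\
0,&\text{otherwise}.
\end{cases}
$$
Flipping $c_{i_{s+1}}$ flips the bits at both ends of $e_{s+1}$. By Pinsker's
inequality for $\beta_s$, the law $Q$ is within $O(\epsilon)$ of its image under
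$(v,\omega,e)\mapsto(v^e,\omega,e)$. Hence the same is true for $Q_0$:
\begin{equation}
\label{flip}
\sum_{v,\omega}\ \sum_{e\text{ free in }v}|P(v,\omega)-P(v^e,\omega)|
=O(\epsilon n^2).
\end{equation}

Let $i,i'$ be visible left vertices with the bits $1$ and $0$ in $v$. For any
visible right vertex $a$ with the bit $1$, we can obtain $v^{ii'}$ by flipping
first $(i,a)$ and then $(i',a)$. Each of these pairs is free when it is flipped.
If $v$ or $v^{ii'}$ has positive probability, then there are at least $n/3$
choices of $a$. Average the triangle inequality over these choices, and sum over
$v,\omega,i,i'$. Each term of~(\ref{flip}) receives total weight $O(1)$, so that
\begin{equation}
\label{swap}
\sum_{v,\omega}\ \sum_{i,i'}|P(v,\omega)-P(v^{ii'},\omega)|=O(\epsilon n^2).
\end{equation}

\medskip\noindent{\sl Step 2: moving the bad edge.}
Let $P(v)=\sum_\omega P(v,\omega)$. Call $(v,i)$ {\sl stuck} if $i$ is not
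visible in $v$, or if $P(v^{ii'})=0$ for at least $n/10$ values of $i'$. If $i$
is uniform and independent of $V$ then, by~(\ref{swap}), $(V,i)$ is stuck with
probability $O(\epsilon)$. The relative entropy of the law of $(V,j)$ with
respect to the law of $(V,i)$ is $\ln n-H(j\mid V)\leq\leak(\nu)$.
By~(\ref{event}), $(V,j)$ is stuck with probability $o(1)$.

Choose $j'\in[n]$ uniformly and independently, and let $V'=V^{jj'}$. We say that
the move {\sl succeeds} if $j$ and $j'$ are visible, $x_{j'}=0$, and $P(V')>0$.
The probability of success is at least
$$(1-o(1))\Big(\frac12-\frac tn-\frac1{10}\Big)\geq\frac13.$$

For every $v$ with $P(v)>0$, fix a state in the support of $\nu$ that has the
view $v$, and let $z(v)$ be its row. If the move succeeds, let $z'=z(V')$. Since
$j$ is visible, $V$ has one more visible $1$ on the left than on the right, and
so does $V'$. Therefore, in the state that supplied $z'$, the bad edge is not
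among $e_1,\dots,e_s$. Thus each of these edges has equal bits in $z'$.

On the visible vertices, $z'$ differs from $z$ only in that $x_j$ has become $0$
and $x_{j'}$ has become $1$. Consequently $z'$ is the row of a state
$(\pi,c',j',T')$, where $c'$ agrees with $c$ outside $T$. Let $\nu'$ be the law
of this state conditioned on success. The rectangle supports $\nu'$, because it
contains the row $z'$ and the column $\pi$. The move does not use $T'$, so
$\nu'$ is plain.

\medskip\noindent{\sl Step 3: the cost of $\nu'$.}
Conditioned on success, the old state has cost at most $3(\cost(\nu)+1)=o(t)$,
by~(\ref{dom}). Under this conditioning,
$$
H(\pi,c',j')\geq H\big(\pi,(c_i)_{i\notin T}\mid T\big)
\geq\ln n!+(n-t)\ln2-o(t).
$$
Hence $\cost(\nu')\leq t\ln2+\ln n+o(t)\leq t$.

\medskip\noindent{\sl Step 4: the leak of $\nu'$.}
Recall that $j$ is a part of $\omega$, and define a probability distribution by
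$$P^*(v',\omega)=\frac1n\sum_{i\in[n]}P\big((v')^{ji},\omega\big).$$
Let $(v,\omega,j')$ be a successful outcome, and let $v'=v^{jj'}$. There are at
least $n/3$ visible left vertices $i\neq j$ with the bit $1$ in $v$, and for
each of them $(v')^{ji}=v^{ij'}$. So
$$
P^*(v',\omega)\geq\frac13P(v,\omega)
-\frac1n\sum_i|P(v,\omega)-P(v^{ij'},\omega)|.
$$
Call the outcome {\sl rough} if the subtracted term exceeds $P(v,\omega)/12$. An
outcome has probability $P(v,\omega)/n$. So, by~(\ref{swap}), the rough outcomes
have total probability $O(\epsilon)$. For the others,
$P^*(v',\omega)\geq P(v,\omega)/4$.

Let $q$ be the law of $(V',\omega,j')$ conditioned on success. This triple
determines $V$, so that $q(v',\omega,j')\leq3P(v,\omega)/n$. Let $\bar q$ be the
average of $P^*$ and the marginal of $q$ on $(V',\omega)$. Since $(z',E')$ is a
function of $(V',\omega)$,
$$
\leak(\nu')\leq\ln n-H_q(j'\mid V',\omega)
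\leq\Ex_q\ln\frac{n\,q(V',\omega,j')}{\bar q(V',\omega)}.
$$
The ratio is at most $24$ on outcomes that are not rough, and at most $2n$ on
all outcomes. Thus $\leak(\nu')\leq\ln24+O(\epsilon\ln n)\leq4\leq K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Assume that a circuit with the stated behavior has fewer than $e^{d/2}$ gates.
For a gate $\gamma$, let $R_\gamma$ be the rectangle of the pairs $(z,\pi)$,
with $z\in X$, such that $\gamma$ rejects $G(z)$ and accepts $\pi$. If $\gamma$
is the conjunction or the disjunction of $\gamma_1$ and $\gamma_2$, then
\begin{equation}
\label{cover}
R_\gamma\subseteq R_{\gamma_1}\cup R_{\gamma_2}.
\end{equation}

We process the gates from the inputs to the output. We maintain a rectangle $R$,
which initially has all rows from $X$ and all columns. At each gate $\gamma$ we
delete from $R$ a set of rows and a set of columns, each of $\mu$-probability at
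most $e^{-d}$, so that $R_\gamma\cap R$ becomes inactive. Later deletions
preserve this property.

For a constant, $R_\gamma$ is empty. For the input $(i,a)$, every state whose
row and column lie in $R_\gamma$ has $j=i$. So every distribution supported by
$R_\gamma$ has leak $\ln n>K$. In these cases nothing needs to be deleted.

Let $\gamma$ be a gate with inputs $\gamma_1$ and $\gamma_2$, and assume that
the required deletion is impossible. By the cleaning lemma and the compression
lemma, $R_\gamma\cap R$ supports a distribution $\nu^*$ with cost
$O(t/\lambda^3)$ and leak at most $2K+2$. By~(\ref{cover}), one of the
rectangles $R_{\gamma_1}\cap R$, $R_{\gamma_2}\cap R$ has $\nu^*$-probability at
least $1/2$. Condition $\nu^*$ on that rectangle. By~(\ref{dom}), the result has
cost at most $t/\lambda^{5/2}$ and leak at most $4K+6$. By the moving lemma,
that rectangle is active. This is impossible, because $\gamma_1$ and $\gamma_2$
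have already been processed.

So, at the end, $R_\gamma\cap R$ is inactive for the output gate $\gamma$. We
will show that it is also active. Let $\nu_0$ be $\mu$ conditioned on $z\in X$,
an event of probability at least $1/n$. Under $\nu_0$, the column is uniform,
and $j\in T$ with probability $t/n$. If $j\notin T$ then, given $z$ and $E$, the
vertex $j$ is uniform among at least $k-t$ vertices, by symmetry. Consequently
$$\leak(\nu_0)\leq\ln n-(1-t/n)\ln(k-t)\leq1.$$

The rectangle $R_\gamma$ has all rows from $X$ and at least a fraction $\delta$
of the columns. The deleted rows and columns have $\nu_0$-probability at most
$(n+1)e^{-d/2}$. So $R_\gamma\cap R$ has $\nu_0$-probability at least
$\delta/2$. Conditioning $\nu_0$ on it gives a plain distribution with cost at
most $\ln(2n/\delta)\leq t$. By~(\ref{dom}), its leak is at most $4/\delta=K$.
Hence $R_\gamma\cap R$ is active, which is a contradiction.
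\end{proof}

\section{Conclusion}

The nonnested translation preserves answer sets and is small, but it does not
preserve the ease of refuting a program. Two opposite cardinality constraints on
the same atoms are enough to make resolution take nearly $2^n$ steps, up to a
polylogarithmic factor in the exponent. A bound $\exp(n^{\Omega(1)})$ persists
under every polynomial-size encoding with $O(n^{2-\epsilon})$ chains that is
chosen independently of the order of the atoms.

The theorem does not cover translators that compare the constraints with each
other before encoding them. Nor does it cover solvers that reason with
inequalities or introduce new atoms during the search. For unrestricted
resolution, we leave open the case of polynomial-size encodings with $n^{2-o(1)}$
or more chains.

\end{document}
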